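\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf Elementary asymptotics for\\ multivariate quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of consistency and asymptotic normality for the sequential multivariate quantile regression (MQR) estimator of Galvao and Montes-Rojas (2025). The proof applies Chebyshev's inequality on a finite grid and then one subgradient inequality. It needs no prior Bahadur representation, no empirical process theory, and no derivative of the generated regressors. It therefore covers the unsmoothed estimator along with the smoothed one. Consistency holds for every bandwidth $b_n\to0$, and asymptotic normality holds when $\sqrt n\,b_n\to0$. The original statement also admits larger bandwidths. A Gaussian example shows that its normality claim is false for every such bandwidth sequence and every admissible kernel, so the range obtained here cannot be enlarged.
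\end{abstract}

\section{Introduction}

Quantile regression (QR) can be extended to several outcomes through the level sets of their joint distribution function. \citet{GM25}, henceforth GM, call this approach multivariate quantile regression (MQR). They estimate a point of a level set by a sequence of univariate regressions, in which the covariates of each equation are interacted with the signs of the residuals from all earlier equations.

These signs are generated regressors, and they are discontinuous in the earlier estimates. GM replace them by smooth functions with bandwidth $b_n$. Their main result, Theorem 1, asserts that the resulting estimator is consistent and asymptotically normal. Their argument combines a Bahadur representation from \citet{GKMO14} with the generated regressor expansions of \citet{MK06} and \citet{CGS21}. With two outcomes and no smoothing, the procedure is, up to signs, the linear CoVaR regression studied by \citet{DH24} and \citet{Hoga26}.

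This paper proves the result directly, for any number of outcomes. Without smoothing, the score of every equation is a linear combination of weighted empirical distribution functions. After the covariates are split into positive and negative parts, each of these is monotone in all of its parameters, so it can be linearized by checking finitely many points. This one linearization gives the curvature of the current equation, the effect of the earlier estimates, and a bound on the effect of smoothing. Convexity then locates the estimator. The devices are classical, and Section \ref{comparison} gives their sources.

One part of the original statement cannot be proved, because it is false. GM allow any $b_n=o(n^{-1/(2r)})$, where $r\geq2$ is the order of the kernel. We show that smoothing a regressor creates a bias of order $b_n$, whatever the value of $r$. We therefore prove consistency for all of their bandwidths and asymptotic normality for those with $\sqrt n\,b_n\to0$, and we give a counterexample for each of the others. The value $b_n=0$, which their theorem leaves out, is included.

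Section \ref{bivariate} explains the idea with two outcomes. Section \ref{multivariate} states the results for the general model. Section \ref{comparison} relates the argument to earlier proofs, and Section \ref{conclusion} concludes. The Appendix contains the proofs.

\section{Motivation from the bivariate case}\label{bivariate}

Suppose first that there are no covariates. The first step takes $q_1$ to be a sample $\tau_1$-quantile of $Y_1$. The second takes $q_2$ to be a sample $\tau_2$-quantile of $Y_2$ among the observations with $Y_1\leq q_1$. The two scores are
\[
\hat F_1(q_1)-\tau_1\qquad\text{and}\qquad \hat F_{12}(q_1,q_2)-\tau_2\hat F_1(q_1),
\]
where $\hat F_1$ and $\hat F_{12}$ are the marginal and joint empirical distribution functions. Both functions are nondecreasing in each argument. Their values at a random point thus lie between their values at two neighboring points of a deterministic grid, as in the proof of the Glivenko--Cantelli theorem. At the grid points, a mean and a variance are all that must be computed.

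With covariates the thresholds have the form $x\beta$, and monotonicity in $\beta$ is lost when a covariate takes both signs. It returns if we write
\[
x\beta=(x\vee0)\beta+((-x)\vee0)\beta',\qquad \beta'=-\beta,
\]
with coordinatewise maxima, and let $\beta$ and $\beta'$ vary separately. We also allow a free additive shift in each threshold. Shifting by $\pm b_n$ then counts the observations that smoothing can affect.

\section{The general model}\label{multivariate}

\subsection{The model}

Fix an ordering of the $m$ outcomes and quantile indices $\tau_1,\dots,\tau_m\in(0,1)$. We observe $y_i=(y_{1i},\dots,y_{mi})$ and a $1\times k$ covariate vector $x_i$, for $i=1,\dots,n$. Let $k_j=2^{j-1}k$, and let $\vartheta$ stack vectors $\vartheta_j\in\mathbb R^{k_j}$, $j=1,\dots,m$. Define the regressors $z_{ji}=z_{ji}(\vartheta)$ recursively by
\begin{equation}\label{eq:z}
z_{1i}=x_i,\qquad d_{ji}=I(y_{ji}\leq z_{ji}\vartheta_j),\qquad z_{j+1,i}=\big(d_{ji}z_{ji},\,(1-d_{ji})z_{ji}\big).
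\end{equation}
We divide vectors of length $k_j$ into $2^{j-1}$ consecutive \emph{blocks} of length $k$. One block of $z_{ji}$ equals $x_i$ and the others vanish. The score of equation $j$ is
\[
s_{ji}(\vartheta)=z_{ji}(\vartheta)^\top\{d_{ji}(\vartheta)-\tau_j\},\qquad \bar s_j(\vartheta)=\frac1n\sum_{i=1}^n s_{ji}(\vartheta),
\]
and $s_i$ and $\bar s$ stack these vectors over $j$. The parameter of interest $\theta$ stacks the population coefficients $\beta_1^+,\dots,\beta_m^+$, which set the expected scores to zero. From now on, $z_{ji}$ without an argument means $z_{ji}(\theta)$. The first block $\beta_j$ of $\beta_j^+$ is the $j$-th MQR coefficient at level $\tau_1\cdots\tau_m$.

\subsection{The sequential estimator}

Let $\rho_\tau(u)=u\{\tau-I(u\leq0)\}$, and let $\tilde I$ be a smoothed indicator. Starting from $\tilde z_{1i}=x_i$, the estimator of GM is computed for $j=1,\dots,m$ from
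\begin{gather}
\tilde\beta_j^+\in\arg\min_{\beta\in\mathbb R^{k_j}}\frac1n\sum_{i=1}^n\rho_{\tau_j}(y_{ji}-\tilde z_{ji}\beta),\label{eq:qr}\\
\tilde d_{ji}=\tilde I\bigg(\frac{\tilde z_{ji}\tilde\beta_j^+-y_{ji}}{b_n}\bigg),\qquad \tilde z_{j+1,i}=\big(\tilde d_{ji}\tilde z_{ji},\,(1-\tilde d_{ji})\tilde z_{ji}\big).\notag
\end{gather}
When $b_n=0$ we set $\tilde d_{ji}=I(y_{ji}\leq\tilde z_{ji}\tilde\beta_j^+)$, which gives their unsmoothed estimator. Any measurable choice of minimizers is allowed, and $\tilde\theta$ stacks them.

\subsection{Asymptotic properties of the estimator}

For a nonempty $H\subseteq\{1,\dots,m\}$, let $F_H(\cdot|x)$ be the distribution function of $(y_{hi})_{h\in H}$ given $x_i=x$. As in GM, conditional distributions do not depend on $i$. The letter $C$ denotes a finite constant, free of $i$, $n$ and $x$, whose value may change.

\begin{assumption}\label{assump1}
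The following hold for $j=1,\dots,m$.
\begin{itemize}
\item[(A1)] The vectors $(y_i,x_i)$ are independent, and $\sup_iE\|x_i\|^\phi<\infty$ for some $\phi>2$.
\item[(A2)] (i) Given $z_{ji}=z$, the error $u_{ji}=y_{ji}-z_{ji}\beta_j^+$ has a continuous density $f_j(\cdot|z)\leq C$.

(ii) For every $H$ and every choice of blocks $\gamma_h$ of $\beta_h^+$, $h\in H$, the function $F_H(\cdot|x)$ is differentiable at $q=(x\gamma_h)_{h\in H}$. If the observations are not identically distributed, its first order Taylor remainder at $q+w$ is, in addition, at most $C\|w\|^2$ in absolute value.
\item[(A3)] $E[s_{ji}(\theta)]=0$ for all $i$.
\item[(A4)] $\Omega_{1j}=\operatorname{plim}\,n^{-1}\sum_{i=1}^nf_j(0|z_{ji})z_{ji}^\top z_{ji}$ is positive definite.
\end{itemize}
\end{assumption}

These conditions follow from Assumption 1 of GM, with its moment bound understood to be uniform in $i$. For (A2)(ii), note that GM bound all derivatives of the joint conditional distribution function. Its gradient is then bounded and Lipschitz, and both properties pass to the margins, which are pointwise limits of it. In the iid case we need no second derivatives.

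\begin{assumption}\label{assump2}
The function $\tilde I:\mathbb R\to[-1,2]$ is measurable, with $\tilde I(u)=0$ for $u\leq-1$ and $\tilde I(u)=1$ for $u\geq1$. The bandwidths satisfy $0\leq b_n\to0$.
\end{assumption}

This retains only the first part of Assumption 2 of GM. Differentiability of $\tilde I$, the order of the kernel, and their averaging condition on derivatives are not used.

Put $a_n=n^{-1/2}+b_n$. The first lemma linearizes a weighted empirical distribution function. Its random argument may depend on the data in any way.

\begin{lemma}\label{lem1}
Assume (A1), (A2) and $b_n\to0$. Fix $H$, blocks $\gamma_h$ of $\beta_h^+$ for $h\in H$, and a measurable function $g$ with $|g(x)|\leq\|x\|$. For $w=(t_h,e_h)_{h\in H}$, with $t_h\in\mathbb R^k$ and $e_h\in\mathbb R$, let
\[
G_n(w)=\frac1n\sum_{i=1}^ng(x_i)\prod_{h\in H}I\big(y_{hi}\leq x_i(\gamma_h+t_h)+e_h\big).
\]
Then $w\mapsto E[G_n(w)]$ has a derivative $L_n$ at zero, $\|L_n\|\leq C$, and
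\[
G_n(w_n)=G_n(0)+L_nw_n+o_p(a_n)
\]
for every random sequence $w_n=O_p(a_n)$.
\end{lemma}

The second lemma passes from a score to a minimizer. It is a subgradient version of Lemma 2 of \citet{HP93}.

\begin{lemma}\label{lem2}
Let $Q_n$ be random convex functions on $\mathbb R^p$, let $S_n(t)$ be a subgradient of $Q_n$ at $t$, and let $\delta_n$ minimize $Q_n$. Let $\Omega$ be a symmetric matrix with smallest eigenvalue $\lambda>0$. Suppose that $U_n=O_p(a_n)$, that $0\leq R_n=O_p(a_n)$, and that
\begin{equation}\label{eq:score}
\|S_n(t_n)-U_n-\Omega t_n\|\leq R_n+o_p(a_n)
\end{equation}
for every random sequence $t_n=O_p(a_n)$. Then $\|\delta_n+\Omega^{-1}U_n\|\leq R_n/\lambda+o_p(a_n)$.
\end{lemma}

To state the main result, define
\[
J_n=\frac{\partial E[\bar s(\vartheta)]}{\partial\vartheta^\top}\bigg|_{\vartheta=\theta},\qquad \Sigma_n=\frac1n\sum_{i=1}^nE[s_i(\theta)s_i(\theta)^\top],\qquad W_n=J_n^{-1}\Sigma_n(J_n^{-1})^\top.
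\]
A subscript $jh$ denotes the $k_j\times k_h$ submatrix for equations $j$ and $h$. Since $s_{ji}$ involves only $\vartheta_1,\dots,\vartheta_j$, we have $J_{n,jh}=0$ for $h>j$. The submatrices with $h<j$ carry the generated regressor effect.

\begin{theorem}\label{thm1}
Under Assumptions \ref{assump1} and \ref{assump2}, $J_n$ exists, $J_n$ and $J_n^{-1}$ are bounded for large $n$, and
\begin{equation}\label{eq:main}
\tilde\theta-\theta=-J_n^{-1}\bar s(\theta)+O_p(b_n)+o_p(n^{-1/2}).
\end{equation}
In particular, $\tilde\beta_j^+$ is consistent for $j=1,\dots,m$. If $\sqrt n\,b_n\to0$ and $V_j=\lim_nW_{n,jj}$ exists, then
\[
\sqrt n\,(\tilde\beta_j^+-\beta_j^+)\stackrel{d}{\to}N(0,V_j).
\]
The convergence is joint over $j$ whenever $W_n$ converges.
\end{theorem}

For iid data $W_n$ does not depend on $n$, so the limits exist. For heterogeneous data GM likewise define $V_j$ through limits of averages. Nothing is lost by requiring $V_j$ to exist: the proof shows that two distinct limit points of $W_{n,jj}$ give two distinct limit laws along subsequences.

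In the iid case the covariance matrix of the MQR coefficients has a compact form. Let $\pi_j=\tau_1\cdots\tau_j$, and let $\zeta_i$ stack the vectors
\[
\zeta_{ji}=x_i^\top\{I(y_{1i}\leq x_i\beta_1,\dots,y_{ji}\leq x_i\beta_j)-\pi_j\}.
\]
The first block of $s_{ji}$ equals $\zeta_{ji}-\tau_j\zeta_{j-1,i}$ identically in the coefficients, with $\zeta_{0i}=0$. This linear transformation is invertible, so the asymptotic covariance matrix of the estimated $\beta_1,\dots,\beta_m$ is $\Lambda^{-1}E[\zeta_i\zeta_i^\top](\Lambda^{-1})^\top$. Here $\Lambda$ is block lower triangular, with $k\times k$ entries
\[
\Lambda_{jh}=E\big[\partial_hF_{\{1,\dots,j\}}(x_i\beta_1,\dots,x_i\beta_j|x_i)\,x_i^\top x_i\big],\qquad h\leq j.
\]

\subsection{The role of the bandwidth}

The term $O_p(b_n)$ in \eqref{eq:main} cannot be improved.

\begin{proposition}\label{prop1}
Let Assumption \ref{assump2} hold with $\tilde I$ continuous and $\sqrt n\,b_n\not\to0$. Take $m=2$, $x_i=1$, $\tau_1=\tau_2=1/2$ and
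\[
y_{2i}=\alpha y_{1i}+\varepsilon_i,
\]
where all $y_{1i}$ and $\varepsilon_i$ are independent $N(0,1)$. Let $\tilde\beta_1^+$ be the usual sample median of the $y_{1i}$. Then Assumption \ref{assump1} holds, but for some $\alpha>0$ the sequence $\sqrt n(\tilde\beta_2^+-\beta_2^+)$ does not converge to a centered normal law. If $0\leq\tilde I\leq1$, this is so for every $\alpha>0$.
\end{proposition}

For example, GM allow the Epanechnikov kernel $\tilde I'(u)=\frac34(1-u^2)$ on $[-1,1]$, of order $r=2$, together with $b_n=n^{-1/3}$. With $\alpha=1$, the proof shows that $n^{1/3}(\tilde\beta_2^+-\beta_2^+)$ converges in probability to a nonzero vector. A kernel of order $r$ gives a bias of order $b_n^r$ when the estimating equation is linear in the smoothed indicator, as in \citet{KS17}. The score of \eqref{eq:qr} is not linear in it, because the smoothed indicator also enters the fitted value.

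The averaging condition in Assumption 2 of GM does not repair the statement. For $j=2$ it requires, up to sign, that
\begin{equation}\label{eq:avg}
\frac1{nb_n}\sum_{i=1}^n\psi(y_{1i},x_i)\,\tilde I'(u_{1i}/b_n)\,x_i^\top x_i\stackrel{p}{\to}E\big[\psi(y_{1i},x_i)f_1(u_{1i}|x_i)\,x_i^\top x_i\big]
\end{equation}
for every dominated $\psi$. Read literally, this never holds. For $\psi=I(|u_{1i}|>\epsilon)$ with $\epsilon$ small, the left side is eventually zero and the right side is not. On that reading the original theorem has content only for $m=1$, where nothing is smoothed and Theorem \ref{thm1} applies with $b_n=0$. The natural reading is the usual kernel limit, with $\psi$ bounded and continuous and with $y_{1i}$ set to $x_i\beta_1^+$ on the right of \eqref{eq:avg}. By a change of variables and Chebyshev's inequality, that version holds in the model of Proposition \ref{prop1} whenever $nb_n\to\infty$.

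\section{Comparison with other proofs}\label{comparison}

GM first obtain a Bahadur representation for an infeasible estimator with known regressors, by appeal to \citet{GKMO14}. They then expand that estimator as a differentiable function of its regressors, following \citet{MK06} and \citet{CGS21}, and they smooth the regressors so that these can be differentiated in turn. None of these three steps is needed here. The only functions we differentiate are expectations.

The closest results without smoothing concern two outcomes. \citet{DH24} prove consistency and then asymptotic normality for two-step estimators of dynamic CoVaR models. \citet{Hoga26} treats the linear case using the convexity results of \citet{Kato09}. Both allow dependent data, which we do not consider. \citet{Bhattacharya20} treats QR with generated variables by convexity and maximal inequalities under bracketing entropy, assuming that the variables are differentiable in the first step parameter. One could also approach the unsmoothed iid case through the general theory of \citet{PP89}. That route requires a consistency proof, a bound on the score at the estimator, and a stochastic equicontinuity theorem. Here Lemma \ref{lem2} makes the first two unnecessary, and a finite grid replaces the third.

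The ideas behind the two lemmas are not new. Uniform linearization of residual sums by monotone bounds on a grid goes back at least to \citet{Koul69} and \citet{Bickel75}. \citet{RC80} apply such a linearization to least squares on a subsample selected by regression quantiles. Splitting by signs is also standard, and \citet{CGRVY26} is a recent instance in QR. Locating an estimator through a monotone score or a convex criterion is the method of \citet{Jureckova77} and \citet{HP93}. The present argument adds the observation that all MQR equations, and the smoothing error, reduce to the single family of sums in Lemma \ref{lem1}. Observations near several estimated thresholds at once then need no separate treatment.

\section{Conclusion}\label{conclusion}

This paper derives the limit theory of the sequential MQR estimator from monotonicity and convexity. The estimator is consistent for every vanishing bandwidth. It is asymptotically normal around the true coefficients when $\sqrt n\,b_n\to0$, and this condition cannot be relaxed. Within that range the limit law is the same as without smoothing, so the conditioning indicators can be used as they are.

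\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem1}}

\begin{proof}
By treating the positive and negative parts of $g$ separately, we may assume $g\geq0$. Let $\xi_i=(x_i\vee0,\,(-x_i)\vee0,\,1)$. Then $x_it_h+e_h=\xi_iv_h$ for $v_h=(t_h^\top,-t_h^\top,e_h)^\top$, which is linear in $w$. It therefore suffices to prove the lemma for
\[
G_n(v)=\frac1n\sum_{i=1}^ng(x_i)\prod_{h\in H}I(y_{hi}\leq x_i\gamma_h+\xi_iv_h),
\]
where each $v_h$ ranges over $\mathbb R^{2k+1}$. This function is nondecreasing in every coordinate of $v$. We may take $\phi\leq3$, and then (A1) gives
\[
\omega_n:=\sup_iE\big[\|\xi_i\|^2\min(1,a_n\|\xi_i\|)\big]\leq a_n^{\phi-2}\sup_iE\|\xi_i\|^\phi\to0.
\]

The vector $x_i$ is the sum of the blocks of $z_{hi}$. By (A2)(i) and iterated expectations, $y_{hi}$ has a density bounded by $C$ given $x_i$. Hence $F_H(\cdot|x)$ is Lipschitz, uniformly in $x$. By dominated convergence,
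\[
E[G_n(v)]=\frac1n\sum_{i=1}^nE\big[g(x_i)F_H\big((x_i\gamma_h+\xi_iv_h)_{h\in H}\,\big|\,x_i\big)\big]
\]
has a derivative $L_n$ at zero, with $\|L_n\|\leq C\sup_iE\|\xi_i\|^2$.

Fix $v$ and put $D_n(v)=\{G_n(a_nv)-G_n(0)\}/a_n$. Then $E[D_n(v)]-L_nv\to0$. For iid data this is the definition of the derivative, since $E[G_n(\cdot)]$ does not depend on $n$. Otherwise the Taylor remainder in (A2)(ii) is at most $C\min(\|w\|,\|w\|^2)$, so the difference is $O(\omega_n)$.

The $i$-th term of $D_n(v)$ vanishes unless $|y_{hi}-x_i\gamma_h|\leq a_n|\xi_iv_h|$ for some $h$. Given $x_i$, this event has probability at most $C\min(1,a_n\|\xi_i\|)$, where $C$ depends on $v$. By independence,
\[
\operatorname{Var}D_n(v)\leq\frac{C\omega_n}{na_n^2}\leq C\omega_n\to0.
\]
Chebyshev's inequality now gives $D_n(v)-L_nv\stackrel{p}{\to}0$ for each fixed $v$.

Finally, fix positive integers $M$ and $N$. Let $\mathcal V$ be the finite set of points of the cube $\|v\|_\infty\leq M$ whose coordinates are multiples of $1/N$. Rounding any $v$ in the cube down and up gives $v',v''\in\mathcal V$ with $D_n(v')\leq D_n(v)\leq D_n(v'')$. Therefore
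\[
\sup_{\|v\|_\infty\leq M}|D_n(v)-L_nv|\leq\max_{v\in\mathcal V}|D_n(v)-L_nv|+\frac CN=o_p(1)+\frac CN,
\]
with $C$ free of $N$. The supremum is thus $o_p(1)$ for every $M$, which proves the claim for every random argument of order $O_p(a_n)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem2}}

\begin{proof}
Write $\delta_n+\Omega^{-1}U_n=\ell_nv_n$, with $\ell_n\geq0$ and $\|v_n\|=1$. Fix $\epsilon>0$, and set
\[
\ell_n'=R_n/\lambda+\epsilon a_n,\qquad t_n=-\Omega^{-1}U_n+\ell_n'v_n=O_p(a_n).
\]
By \eqref{eq:score},
\[
v_n^\top S_n(t_n)\geq\lambda\ell_n'-R_n-o_p(a_n)=\lambda\epsilon a_n-o_p(a_n),
\]
which is positive with probability tending to one. The subgradient inequality gives
\[
0\geq Q_n(\delta_n)-Q_n(t_n)\geq(\ell_n-\ell_n')\,v_n^\top S_n(t_n).
\]
Hence $P(\ell_n\leq\ell_n')\to1$ for every $\epsilon>0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

\begin{proof}
Write $\delta_h=\tilde\beta_h^+-\beta_h^+$. We argue by induction on $j$, assuming that $\delta_h=O_p(a_n)$ for $h<j$. For $j=1$ nothing is assumed. The vector $\delta_j$ minimizes the convex function $t\mapsto n^{-1}\sum_i\rho_{\tau_j}(y_{ji}-\tilde z_{ji}(\beta_j^++t))$, which has the subgradient
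\[
S_n(t)=\frac1n\sum_{i=1}^n\tilde z_{ji}^\top\big\{I\big(y_{ji}\leq\tilde z_{ji}(\beta_j^++t)\big)-\tau_j\big\}.
\]
Its unsmoothed counterpart is $S_n^0(t)=\bar s_j(\tilde\beta_1^+,\dots,\tilde\beta_{j-1}^+,\beta_j^++t)$.

\medskip
\noindent\textbf{Step 1. Removing the smoothing}

Call observation $i$ \emph{exceptional} if $-b_n<y_{hi}-x_i\tilde\gamma\leq b_n$ for some $h<j$ and some block $\tilde\gamma$ of $\tilde\beta_h^+$. Every other observation satisfies $\tilde z_{hi}=z_{hi}(\tilde\theta)$ for all $h\leq j$. Indeed, this holds for $h=1$. If it holds for some $h<j$, then $\tilde z_{hi}\tilde\beta_h^+=x_i\tilde\gamma$ for a block $\tilde\gamma$, so $\tilde d_{hi}=d_{hi}(\tilde\theta)$ by Assumption \ref{assump2}, and it holds for $h+1$.

Since $\|\tilde z_{ji}\|\leq3^{j-1}\|x_i\|$ for every $i$, it follows that $\sup_t\|S_n(t)-S_n^0(t)\|\leq R_n$, where
\[
R_n=C\sum_{h<j}\sum_{\tilde\gamma}\frac1n\sum_{i=1}^n\|x_i\|\big\{I(y_{hi}\leq x_i\tilde\gamma+b_n)-I(y_{hi}\leq x_i\tilde\gamma-b_n)\big\}.
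\]
Let $\gamma$ be the population block corresponding to $\tilde\gamma$. Apply Lemma \ref{lem1} with $H=\{h\}$ and $g(x)=\|x\|$ at the two points $(\tilde\gamma-\gamma,\pm b_n)$, and subtract. This gives
\begin{equation}\label{eq:R}
R_n\leq Cb_n+o_p(a_n).
\end{equation}

\medskip
\noindent\textbf{Step 2. Linearizing the score}

By the recursion \eqref{eq:z}, each block of $s_{ji}(\vartheta)$ has the form
\[
x_i^\top\{I(y_{ji}\leq x_i\gamma_j)-\tau_j\}\prod_{h<j}\chi_{hi},
\]
where now $\gamma_h$ is a block of $\vartheta_h$, and $\chi_{hi}$ is either $I(y_{hi}\leq x_i\gamma_h)$ or $1-I(y_{hi}\leq x_i\gamma_h)$. These choices depend only on the position of the block. After multiplying out, each coordinate of $\bar s_j(\vartheta)$ is a fixed linear combination of sums of the kind in Lemma \ref{lem1}, plus a term free of $\vartheta$. Thus the matrices $J_{n,jh}$ exist and are bounded, and for every random $t_n=O_p(a_n)$,
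\begin{equation}\label{eq:lin}
S_n^0(t_n)=U_n+J_{n,jj}t_n+o_p(a_n),\qquad U_n:=\bar s_j(\theta)+\sum_{h<j}J_{n,jh}\delta_h.
\end{equation}
By (A1) and (A3), $\bar s_j(\theta)=O_p(n^{-1/2})$, so $U_n=O_p(a_n)$.

Conditioning on $z_{ji}$ and differentiating under the expectation, as (A2)(i) permits, gives $J_{n,jj}=n^{-1}\sum_iE[f_j(0|z_{ji})z_{ji}^\top z_{ji}]$. The averages in (A4) are bounded in $L^{\phi/2}$, hence uniformly integrable. Therefore $J_{n,jj}\to\Omega_{1j}$.

\medskip
\noindent\textbf{Step 3. Solving for the estimator}

Steps 1 and 2 verify \eqref{eq:score} with $\Omega=\Omega_{1j}$. Lemma \ref{lem2} and \eqref{eq:R} give
\[
\|\delta_j+\Omega_{1j}^{-1}U_n\|\leq Cb_n+o_p(a_n).
\]
In particular $\delta_j=O_p(a_n)$, which completes the induction. The same bound shows that $U_n+J_{n,jj}\delta_j=O_p(b_n)+o_p(n^{-1/2})$. Stacking over $j$,
\[
\bar s(\theta)+J_n(\tilde\theta-\theta)=O_p(b_n)+o_p(n^{-1/2}).
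\]
The matrix $J_n$ is bounded and block lower triangular, and each $J_{n,jj}$ has an invertible limit. So $J_n^{-1}$ is bounded for large $n$, and \eqref{eq:main} and consistency follow.

Now let $\sqrt n\,b_n\to0$. The vectors $s_i(\theta)$ are independent and centered, with uniformly bounded moments of order $\phi>2$. By \eqref{eq:main} and Lyapunov's central limit theorem, $\sqrt n(\tilde\theta-\theta)\stackrel{d}{\to}N(0,W)$ along any subsequence on which $W_n\to W$. As $W_n$ is bounded, every subsequence contains such a subsequence, and the remaining claims follow.
\end{proof}

\subsection*{Proof of Proposition \ref{prop1}}

\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\alpha>0$, symmetry gives $\beta_1^+=0$ and $\beta_2^+=(-c,c)^\top$, where $c>0$ is the unique solution of $E[\Phi(c-\alpha|y_{1i}|)]=1/2$. Every $c>0$ arises from some $\alpha>0$, because this expectation decreases continuously from $\Phi(c)$ to $0$ as $\alpha$ runs from $0$ to $\infty$. The joint law is a nondegenerate normal, and the conditional error densities are mixtures of translates of $\varphi$. Hence Assumption \ref{assump1} holds.

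Pass to a subsequence on which $b_n>0$ and $\sqrt n\,b_n\to\ell\in(0,\infty]$. Then $a_n=O(b_n)$ and $nb_n\to\infty$. We use the notation of the previous proof with $j=2$.

\medskip
\noindent\textbf{Step 1. The bias of the score}

Put $v_i=(\tilde\beta_1^+-y_{1i})/b_n$. The exceptional observations form the set $\mathcal E=\{i:-1\leq v_i<1\}$. For fixed $v<v'$, Lemma \ref{lem1} at the points $(\tilde\beta_1^+,-b_nv)$ and $(\tilde\beta_1^+,-b_nv')$ gives
\begin{equation}\label{eq:count}
\frac{\#\{i:v\leq v_i<v'\}}{nb_n}\stackrel{p}{\to}\varphi(0)(v'-v).
\end{equation}
In particular $|\mathcal E|=O_p(nb_n)$. For a random $t_n=O_p(b_n)$,
\begin{equation}\label{eq:diff}
S_n(t_n)-S_n^0(t_n)=\frac1n\sum_{i\in\mathcal E}\big\{\sigma_i(\tilde I(v_i))-\sigma_i(I(v_i\geq0))\big\},
\end{equation}
where
\[
\sigma_i(p)=(p,1-p)^\top\big\{I\big(\varepsilon_i\leq c(1-2p)+(p,1-p)t_n-\alpha y_{1i}\big)-\tfrac12\big\}.
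\]
The shift $(p,1-p)t_n-\alpha y_{1i}$ is $O_p(b_n)$ uniformly over $i\in\mathcal E$ and $p\in[-1,2]$. With probability tending to one, deleting it changes only terms with $|\varepsilon_i-c(1-2p)|\leq\sqrt{b_n}$. Condition on $y_{11},\dots,y_{1n}$, which determine $\mathcal E$ and the $v_i$. The expected number of such terms is then at most $2|\mathcal E|\sqrt{b_n}$. By Markov's inequality, the deletion changes \eqref{eq:diff} by $o_p(b_n)$.

After the deletion the summands are bounded and conditionally independent. Their conditional means are $\eta(v_i)$, where
\[
\eta(v)=\mu(\tilde I(v))-\mu(I(v\geq0)),\qquad \mu(p)=(p,1-p)^\top\big\{\Phi(c(1-2p))-\tfrac12\big\}.
\]
Replacing the summands by these means changes \eqref{eq:diff} by $O_p(\sqrt{b_n/n})=o_p(b_n)$. On $[-1,1)$ the function $\eta$ is a uniform limit of right-continuous step functions. So \eqref{eq:count} yields
\begin{equation}\label{eq:bias}
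S_n(t_n)-S_n^0(t_n)=b_nB+o_p(b_n),\qquad B=\varphi(0)\int_{-1}^1\eta(v)\,dv.
\end{equation}

\medskip
\noindent\textbf{Step 2. The bias does not vanish}

Let $\kappa(v)=1-2\tilde I(v)$. Then $(-1,1)B=\varphi(0)\Delta(c)$, where
\[
\Delta(c)=\int_{-1}^1\Big[\kappa(v)\big\{\Phi(c\kappa(v))-\tfrac12\big\}-\big\{\Phi(c)-\tfrac12\big\}\Big]dv.
\]
By continuity, $0<|\kappa|<1$ on some subinterval of $[-1,1]$. If $0\leq\tilde I\leq1$, the integrand is nonpositive everywhere and negative on that subinterval, so $\Delta(c)<0$ for every $c>0$. For general $\tilde I$,
\[
\frac{\Delta'(c)}{\varphi(c)}=\int_{-1}^1\kappa(v)^2e^{c^2(1-\kappa(v)^2)/2}\,dv-2\to\infty\qquad\text{as }c\to\infty,
\]
so $\Delta(c)\neq0$ for some $c>0$. For the corresponding $\alpha$ we have $B\neq0$.

\medskip
\noindent\textbf{Step 3. The bias of the estimator}

By \eqref{eq:lin} and \eqref{eq:bias}, Lemma \ref{lem2} applies with $R_n=0$ and with $U_n+b_nB$ in place of $U_n$. Thus
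\[
\tilde\beta_2^+-\beta_2^+=-\Omega_{12}^{-1}U_n-b_n\Omega_{12}^{-1}B+o_p(b_n).
\]
The first equation involves no smoothing, so \eqref{eq:main} holds for $\delta_1$ without the term $O_p(b_n)$. Hence $\sqrt n\,U_n$ has a centered normal limit. If $\ell<\infty$, then $\sqrt n(\tilde\beta_2^+-\beta_2^+)$ converges along the subsequence to a normal law with mean $-\ell\,\Omega_{12}^{-1}B\neq0$. If $\ell=\infty$, its norm tends to infinity in probability.
\end{proof}

\end{document}
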